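\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[square]{natbib}

\newcommand*{\rats}{\mathbb{Q}}
\newcommand*{\ints}{\mathbb{Z}}
\newcommand*{\arith}{\mathbb{F}}
\newcommand*{\relu}{\mathrm{relu}}
\newcommand*{\bs}[1]{\boldsymbol{#1}}
\newcommand*{\word}[1]{\langle #1\rangle}
\newcommand*{\NP}{\textsc{NP}\xspace}
\newcommand*{\PSPACE}{\textsc{PSpace}\xspace}
\newcommand*{\NEXPTIME}{\textsc{NExpTime}\xspace}
\newcommand*{\Reach}{\ensuremath{\textsc{Reach}(\mathcal{F},\text{BV})}\xspace}
\newcommand*{\BitAnd}{\mathbin{\&}}
\newcommand*{\BitOr}{\mathbin{|}}
\newcommand*{\BitNeg}{\mathord{\sim}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of \PSPACE-Completeness for Verifying\\ Dynamically Quantised Neural Networks}
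\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alsmann, Lange and S\"alzer state that reachability for dynamically quantised Feedforward Neural Networks (FNN) under bit-vector specifications is \PSPACE-complete, both in fixed-point arithmetic and in floating-point arithmetic with constant exponent width. We give a short, self-contained proof that treats the two arithmetics together. Rounding is a case distinction by linear inequalities, and a linear inequality can be checked in one pass over the bits with a single small carry. The statement also admits a second reading, in which the weights are rounded before they are used. Our proof extends to it for floating-point arithmetic and for a wide range of fixed-point formats. For unrestricted fixed-point formats we show that this second problem is \NEXPTIME-complete, so there the statement fails unless $\PSPACE=\NEXPTIME$.
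\end{abstract}

\section{Introduction}
\label{sec:intro}

Feedforward Neural Networks (FNN) are designed over the reals but executed in a finite-width arithmetic. A guarantee about a deployed network must therefore take rounding and overflow into account. The basic verification task is \emph{reachability}: does some input that meets one specification produce an output that meets another?

With exact arithmetic and linear specifications, reachability is \NP-complete \citep{SL21}. In this paper we consider the problem \Reach, in which the arithmetic is part of the input, its bit-widths are written in binary, and the specifications are bit-vector (BV) formulas. A single number can then be exponentially long. \citet{HLZ21} proved \PSPACE-hardness in a fixed-point model and asked for tight bounds. The main theorem of \citet[Thm.~9]{ALS26} answers with \PSPACE-completeness, for fixed-point arithmetic and for floating-point arithmetic with constant exponent width. Their upper bound uses three constructions of succinct automata, one for each arithmetic and one for BV formulas, and two algorithms that extract bits of rational weights. The automata track activation patterns, carries, rounding guesses, fractional accumulators, exponents and alignment buffers.

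We show that the carries are all that is needed. After scaling by a power of two, the numbers of either arithmetic are integers, and every step of the network is a case distinction by linear inequalities with small coefficients. So we (\textsc{i}) write down these inequalities and (\textsc{ii}) check them bit by bit. Step (\textsc{i}) never looks at individual bits, and step (\textsc{ii}) knows nothing about networks or rounding. We also prove the lower bound directly, with one single-layer network for both arithmetics.

The tools are known. The carry computation is the classical one behind automata for linear arithmetic, cf.\ \citep{BC96,WB00}, on which \citet{ALS26} build as well. It was combined with bitwise operations by \citet{SK12} and by \citet{FKB13}, see also \citep{KFB16}. Practical verifiers encode quantised networks by integer linear constraints, cf.\ \citep{Z22,H24}. Our lower bounds follow the insight of \citet{FKB13} that bitwise logic becomes \PSPACE-hard with shifts by one position and \NEXPTIME-hard with long shifts. What we add is the uniform reduction for both arithmetics, and the observation that rounding a weight such as $\frac13$ creates a long shift.

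Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:overview} states the problem and its two readings. Section~\ref{sec:exact} contains the whole proof of the theorem for parameters that are used as given. Section~\ref{sec:rounded} deals with parameters that are rounded first, and Section~\ref{sec:outlook} concludes.

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Numbers and bits.}
Throughout, $n$ is the size of the instance at hand. A rational is \emph{short} if its numerator and denominator have $\mathrm{poly}(n)$ bits, for a suitable fixed polynomial. For $z,j\in\ints$ let $z[j]=\lfloor z/2^j\rfloor \bmod 2$. This is the $j$-th bit of $z$ in two's complement, and it is $0$ for $j<0$.

\paragraph{Rounding modes.}
A \emph{rounding mode} is a map $R\colon\rats\to\ints$ that fixes the integers and sends $T\in(z,z+1)$, for $z\in\ints$, to $z$ or $z+1$. The choice follows a fixed rule that may use the sign of $T$, the parity of $z$, and the comparison of $T$ with $z+\frac12$. This includes all modes of IEEE~754.\footnote{\citet{ALS26} introduce rounding and overflow modes simply as maps. Some restriction is implicit, as an arbitrary map need not be computable. Their proof treats round-to-nearest and saturation.}

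\paragraph{Finite-width arithmetics.}
An arithmetic $\arith$ has a word length $\ell$ and a \emph{scale} $U=2^u$. Each $x\in\arith$ is stored as an $\ell$-bit word $\word{x}$, and we calculate with the integer $X=Ux$. A map $Q\colon\rats\to\ints$ takes the scaled exact result of an operation to the scaled result after rounding and overflow handling.

In a \emph{fixed-point arithmetic} with $f\le\ell$ fractional bits we have $u=f$ and $-2^{\ell-1}\le X<2^{\ell-1}$, and $\word{x}$ consists of the lowest $\ell$ bits of $X$. The value $Q(T)$ is $R(T)$, brought into this range by clamping (\emph{saturation}) or by reduction modulo $2^\ell$ (\emph{wrap-around}).

In a \emph{floating-point arithmetic} with $p\ge1$ mantissa bits and $e\ge2$ exponent bits we have $\ell=1+e+p$ and $u=p+2^{e-1}-2$. Let $P=2^p$ and $I=2^e-3$. The scaled non-zero numbers $X$, and their words $W$ read as binary numbers, are
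\begin{equation}
\label{eq:word}
X=(-1)^s\,2^iM,\qquad W=(2^es+i)P+M,\qquad P\le M<2P,
\end{equation}
for integers $M$, $s\in\{0,1\}$ and $0\le i\le I$. We add the number $0$, which ReLU requires, with the all-zero word.\footnote{This is the IEEE layout: sign $s$, exponent field $i+1$, mantissa field $M-P$. Another coding of sign and exponent only changes the constants in~\eqref{eq:word} and the mask in~\eqref{eq:mask}. Subnormal numbers would add one case to~\eqref{eq:word} and set $Q(T)=R(T)$ for $|T|<P$.}
If $|T|\ge P$, take the largest $i\le I$ with $2^iP\le|T|$. Then $Q(T)$ is $2^iR(T/2^i)$, clamped to absolute value at most $2^I(2P-1)$. If $|T|<P$, then $Q(T)\in\{-P,0,P\}$ is chosen by a fixed rule from the comparisons of $T$ with $0$ and $\pm P/2$, with $Q(0)=0$.

\paragraph{Feedforward neural networks.}
An FNN consists of layers of neurons. Each neuron applies $\relu(x)=\max(0,x)$ to an affine function of the previous layer. Its weights and bias, the \emph{parameters}, are rationals written in binary. Over $\arith$, each product and each sum is rounded, in some fixed order of summation. In scaled form, the evaluation is thus a sequence of polynomially many \emph{instructions}
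\begin{equation}
\label{eq:instr}
Y:=\max(0,X)\qquad\text{or}\qquad Y:=Q(T)\ \text{ with }\ T\in\{wX,\ X+X',\ X+wU\},
\end{equation}
where $w$ is a parameter and $X,X'$ are inputs or earlier results. Our proofs apply equally if each neuron rounds only once, so that $T$ is its whole weighted sum.

\paragraph{Bit-vector logic.}
BV terms are built from variables and binary constants by the bitwise operations $\BitNeg$, $\BitAnd$ and $\BitOr$ on $\ell$-bit words. A BV formula is a Boolean combination of equations between terms.

\section{Verifying Dynamically Quantised FNN: Overview}
\label{sec:overview}

We study the following problem of \citet{ALS26}.

\paragraph{$\textsc{Reach}(\mathcal{F},\text{BV})$:}
the input is an arithmetic $\arith$ with widths in binary, a rational FNN $N$, and BV formulas $\varphi_1,\varphi_2$. The question is whether some vector $\bs{x}$ over $\arith$ has words that satisfy $\varphi_1$, while the words of the output of $N$ on $\bs{x}$, evaluated over $\arith$, satisfy $\varphi_2$.

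\medskip
A parameter $w\notin\arith$ can be treated in two ways. With \emph{exact parameters}, $w$ enters~\eqref{eq:instr} as it is. This matches the definition of the operations of $\arith$ in \citep{ALS26}, which accept arbitrary rational operands. With \emph{rounded parameters}, $w$ is first replaced by $\hat w=Q(wU)/U$. This matches their definition of a quantised FNN. The two readings agree whenever all parameters are representable. We settle both, see Table~\ref{tab:results}.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
& \textbf{Exact parameters} & \textbf{Rounded parameters}\\
& (Thm.~\ref{thm:main}) & (Thms.~\ref{thm:rounded} and~\ref{thm:nexp})\\
\midrule
floating-point, $e$ constant & \PSPACE-complete & \PSPACE-complete\\
fixed-point, $f$ or $\ell/f$ polynomial & \PSPACE-complete & \PSPACE-complete\\
fixed-point, unrestricted & \PSPACE-complete & \NEXPTIME-complete\\
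\bottomrule
\end{tabular}
\caption{The complexity of \Reach under its two readings.}
\label{tab:results}
\end{table}

\section{Verifying FNN with Exact Parameters}
\label{sec:exact}

\begin{theorem}
\label{thm:main}
With exact parameters, \Reach is \PSPACE-complete over fixed-point arithmetics, and also over floating-point arithmetics of any constant exponent width.
\end{theorem}

The upper bound passes through an intermediate problem. A \emph{constraint} consists of a number $L$ and a Boolean combination of atoms of three kinds, over integer variables that range over $[-2^L,2^L)$:
\begin{itemize}
\item[(a)] linear inequalities $a_0+\sum_{i\ge1}a_iz_i\ge0$ with rational coefficients;
\item[(b)] equations $z=2^k$ with $0\le k<L$;
\item[(c)] BV equations, evaluated on the lowest $\ell\le L$ bits of the variables.
\end{itemize}
The numbers $L,\ell,k$ and $a_i$ are written in binary. Strict inequalities and linear equations are Boolean combinations of atoms~(a).

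\begin{lemma}
\label{lem:scan}
Satisfiability of constraints is in \PSPACE.
\end{lemma}

\begin{proof}
Clear denominators, and call the tuple of the $j$-th bits of all variables \emph{column $j$}. We guess and store column $L$, which holds the signs. We then guess the columns $j=0,\dots,L-1$ in turn, keeping only the current one and the counter $j$.

An atom (b) or (c) is a conjunction of conditions on single columns, so one flag suffices to evaluate it. For an atom (a) we keep the \emph{carry} $c_j=\lfloor(a_0+\sum_{i\ge1}a_i(z_i\bmod 2^j))/2^j\rfloor$, which obeys
\[
c_0=a_0,\qquad c_{j+1}=\Big\lfloor\tfrac12\Big(c_j+\sum_{i\ge1}a_iz_i[j]\Big)\Big\rfloor .
\]
By induction $|c_j|\le\sum_{i\ge0}|a_i|$. Since $z_i=(z_i\bmod2^L)-2^Lz_i[L]$, the atom holds iff $c_L\ge\sum_{i\ge1}a_iz_i[L]$.

At the end we know the truth value of every atom, and we accept if the Boolean combination holds. This takes nondeterministic polynomial space, which equals \PSPACE \citep{S70}.
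\end{proof}

Next we express the network as a constraint.

\begin{lemma}
\label{lem:translate}
For the arithmetics of Theorem~\ref{thm:main}, a nondeterministic polynomial-time procedure turns an instance with exact parameters into a constraint, such that the instance is positive iff some run yields a satisfiable constraint.
\end{lemma}

\begin{proof}
Take a variable for each input and for each result in~\eqref{eq:instr}. The powers $U$, $P$ and $2^\ell$ also become variables, fixed by atoms~(b). Every $T$ in~\eqref{eq:instr} is then a linear form with short coefficients. We take the conjunction of the following conditions, using fresh auxiliary variables each time.

\emph{ReLU.} $Y=\max(0,X)$ reads $(X\ge0\land Y=X)\lor(X<0\land Y=0)$.

\emph{Rounding.} To express $Z=R(T)$, introduce $z,h$ with $z\le T<z+1$ and $2h\le z\le 2h+1$. Whether $Z=z$ or $Z=z+1$ is decided by the linear tests $T=z$, $T<0$, $z=2h$, $T<z+\frac12$ and $T=z+\frac12$.

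\emph{The map $Q$.} In floating-point arithmetic, introduce $Z_i=R(T/2^i)$ for $0\le i\le I$. Then $Q(T)$ is one of $2^iZ_i$, $0$, $\pm P$, $\pm2^I(2P-1)$. It is selected by comparing $T$ and the $Z_i$ with affine functions of $P$. As $I$ is constant, this is a case distinction by constantly many linear inequalities. In fixed-point arithmetic, introduce $Z=R(T)$. Saturation selects one of $Z$, $-2^{\ell-1}$, $2^{\ell-1}-1$ by two comparisons. Wrap-around says that $Y=Z-k\cdot2^\ell$ and $-2^{\ell-1}\le Y<2^{\ell-1}$ for some $k\in\ints$. The variables in $T$ have absolute value at most $2^\ell$, so $k$ is short. The procedure guesses $k$ and uses it as a coefficient.

\emph{Specifications.} Add $\varphi_1$ and $\varphi_2$, whose equations are atoms~(c). In fixed-point arithmetic they apply to the input and output variables $X$ themselves. In floating-point arithmetic they apply to variables $W$, each tied to its $X$ by the disjunction of $X=W=0$ and the constantly many cases $(s,i)$ of~\eqref{eq:word}.

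Whatever is guessed, a solution describes a correct evaluation of $N$ that satisfies $\varphi_1$ and $\varphi_2$. Conversely, such an evaluation gives a solution for the right guesses. Its values are bounded by $2^\ell$ times a short number, so $L=\ell+\mathrm{poly}(n)$ is large enough.
\end{proof}

For the lower bound we write a path into the columns of some words. Doubling the words aligns each vertex with its successor.

\begin{lemma}
\label{lem:hard}
\Reach is \PSPACE-hard for single-layer FNN with representable parameters, both over fixed-point arithmetics with $\ell=f+3$ and over floating-point arithmetics with any fixed $e\ge2$.
\end{lemma}

\begin{proof}
Let a propositional formula $\tau(\bs v,\bs v')$ describe the edges of a directed graph on $\{0,1\}^m$, and let a conjunction of literals $\alpha(\bs v)$ describe a target vertex. Deciding whether the target is reachable from $\bs0$ is \PSPACE-hard. Indeed, the configuration graph of a polynomial-space machine has such a description \citep[Claim~4.4]{AB09}, and negating variables moves the start vertex to $\bs0$. We add an edge from every vertex to $\bs0$, which does not change the answer.

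Let $p=2^m$. Use $p$ mantissa bits in the floating-point case, and $f=p$, $\ell=p+3$ in the fixed-point case. The FNN has inputs $x_1,\dots,x_m$. Its outputs are $y_i=\relu(x_i)$, $y_i'=\relu(2x_i-1)$ and the constants $1,\frac32,2$. The formula $\varphi_1$ is $0=0$. The formula $\varphi_2$ first demands, for each $i$,
\begin{equation}
\label{eq:mask}
\word{y_i}\BitAnd\big(\word{\tfrac32}\BitOr\word{2}\big)=\word{1}.
\end{equation}
The sign bit of $y_i$ is $0$, and the mask selects all other positions from $p-1$ upwards. Hence~\eqref{eq:mask} holds iff $x_i=1+M_i/2^p$ for an integer $0\le M_i<2^{p-1}$. In that case $y_i'=1+2M_i/2^p$ is computed exactly, and the terms $\word{y_i}\BitAnd\BitNeg\word{1}$ and $\word{y_i'}\BitAnd\BitNeg\word{1}$ have the values $M_i$ and $2M_i$. Using these terms, and reading the connectives of $\tau$ and $\alpha$ bitwise, $\varphi_2$ further demands
\[
\tau(2M_1,\dots,2M_m,M_1,\dots,M_m)=\BitNeg0\qquad\text{and}\qquad\alpha(M_1,\dots,M_m)\ne0 .
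\]
With $\bs v_j=(M_1[j],\dots,M_m[j])$, this says that $\bs0,\bs v_0,\dots,\bs v_{\ell-1}$ is a walk that visits the target. Here $\bs v_0,\dots,\bs v_{p-2}$ can be chosen freely and all later vertices are $\bs0$. A reachable target is reachable within $p-1$ steps, so such a walk exists iff the target is reachable.
\end{proof}

\begin{proof}[Proof (of Thm.~\ref{thm:main})]
Go through all runs of the procedure of Lemma~\ref{lem:translate}, and test each constraint by Lemma~\ref{lem:scan}. This needs polynomial space. Hardness is Lemma~\ref{lem:hard}.
\end{proof}

\section{Verifying FNN with Rounded Parameters}
\label{sec:rounded}

A rounded weight can have exponentially many bits, so it cannot serve as a coefficient. However, it has the form $v+\delta/U$ with $v$ and $\delta$ short. The only new operation is therefore a shift by $u$ positions, and this is harmless when a word consists of few blocks of length $u$.

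\begin{theorem}
\label{thm:rounded}
With rounded parameters, \Reach is \PSPACE-complete over floating-point arithmetics of any constant exponent width, and also over fixed-point arithmetics in which $f$ or $\ell/f$ is polynomially bounded in $n$.
\end{theorem}

\begin{lemma}
\label{lem:shift}
Let constraints also contain atoms $z'=2^uz$, for a single $u\ge1$ with $L=mu$. Then satisfiability can be decided in space polynomial in $m$ and the size of the constraint.
\end{lemma}

\begin{proof}
Guess the sign column and, for each inequality, the carries $c_u,c_{2u},\dots,c_{(m-1)u}$. Run $m$ copies of the scan of Lemma~\ref{lem:scan} side by side, so that round $t=0,\dots,u-1$ handles the columns $t,t+u,\dots,t+(m-1)u$. Finally check that each copy but the last ends with the carries from which the next one started. This evaluates the atoms (a)--(c).

An atom $z'=2^uz$ holds iff $z'[j]=z[j-u]$ for $0\le j<L+2u$. Columns of negative index are zero, and columns of index at least $L$ equal the sign column. So in round $t$ we know all columns $j\equiv t\pmod u$, and again one flag suffices.
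\end{proof}

\begin{proof}[Proof (of Thm.~\ref{thm:rounded})]
Hardness is Lemma~\ref{lem:hard}. For the upper bound, we first show that each parameter $w$ satisfies
\begin{equation}
\label{eq:split}
Q(wU)=vU+\delta\qquad\text{for some short rationals } v,\delta .
\end{equation}
Without overflow or underflow, take $v=w$. The rounding error $\delta$ is bounded by a constant, and its denominator divides that of $w$. After a floating-point overflow or underflow, $Q(wU)$ is one of $0,\pm P,\pm2^I(2P-1)$, and $P/U$ is a constant. A fixed-point overflow implies $|w|U+1\ge2^{\ell-1}$, so $2^\ell/U$ is a short integer. Then each of the possible results $-2^{\ell-1}$, $2^{\ell-1}-1$ and $R(wU)-k2^\ell$, with $k$ short, has the required form.

We now follow Lemma~\ref{lem:translate}. For each parameter we guess $v,\delta$ and add~\eqref{eq:split} to the constraint, expressing $Q(wU)$ as before. Adding a bias now uses $T=X+vU+\delta$, which is affine. Multiplying by a weight uses $T=vX+\delta X/U$. Wrap-around quotients stay short because $|T|\le(|v|+|\delta|)\,|X|$.

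If $u$ is polynomially bounded, then $\delta/U$ is a short coefficient and Lemma~\ref{lem:scan} applies. In the remaining cases $\ell/u$ is polynomially bounded; in floating-point arithmetic even $\ell/u\le e+2$. Multiply each inequality that contains $X/U$ by $U$. Replace each resulting product $Uz$ by a fresh variable $z'$, and add the atom $z'=2^uz$. Some multiple $L$ of $u$ with $L\le\ell+2u+\mathrm{poly}(n)$ accommodates all values. Then $L/u$ is polynomially bounded, and Lemma~\ref{lem:shift} applies.
\end{proof}

Without the restriction on fixed-point formats, the shifts by $1$ and by $f$ turn a word into an exponentially large grid.

\begin{theorem}
\label{thm:nexp}
With rounded parameters, \Reach is \NEXPTIME-complete over unrestricted fixed-point arithmetics. Hardness holds for round-to-nearest with saturation, and with $\frac13$ as the only parameter that is not an integer.
\end{theorem}

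We reduce from square tiling.

\begin{proposition}[{\citealp[Chp.~20]{P94}}]
\label{prop:tiling}
The following problem is \NEXPTIME-complete. Given a finite set $\Theta$, a tile $t_0\in\Theta$, relations $H,V\subseteq\Theta^2$ and $f\ge2$ in binary, is there a map $\theta\colon\{0,\dots,f-1\}^2\to\Theta$ with $\theta(0,0)=t_0$ such that $(\theta(a,b),\theta(a+1,b))\in H$ and $(\theta(a,b),\theta(a,b+1))\in V$ wherever these are defined?
\end{proposition}

\begin{proof}[Proof (of Thm.~\ref{thm:nexp})]
For membership, guess the input and evaluate the network and the formulas in exponential time.

For hardness, take an instance of Proposition~\ref{prop:tiling}. Use $f$ fractional bits and $\ell=f^2+3$. Cell $(a,b)$ will correspond to bit $a+bf$. We argue with scaled values. The first layer applies ReLU to each input, and we call the results \emph{registers}. Every value mentioned below is passed on to the output with weight $1$. All requirements go into $\varphi_2$, and $\varphi_1$ is $0=0$.

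\emph{Avoiding overflow.} For every register $Z$ we require $Q(4Z)\BitAnd1=0$. The saturation value $2^{f^2+2}-1$ is odd, so this says exactly that $0\le Z<2^{f^2}$. In particular, $2Z$, $3Z$ and $4Z$ are computed exactly.

\emph{The long shift.} Let $\sigma=(-1)^f$. Since $U\equiv\sigma\pmod3$, the weight $w=\frac13$ is rounded to $\hat w=(U-\sigma)/(3U)$. If a register $Z'$ is divisible by $U$, then
\[
Q(\hat w\cdot3Z')=Z'-\sigma Z'/U ,
\]
because the exact product is this integer, which lies in $[0,2Z']$. One more neuron therefore computes $\sigma Z'-\sigma Q(\hat w\cdot3Z')=Z'/U$. We obtain the mask $B=U-1$ by applying weight $-1$ and bias $1$ to a register that is required to have scaled value $1$. Given a register $Z$, we can now take a further register $Z'$ and require $Z'=Z\BitAnd\BitNeg B$. Then the network outputs $D(Z)=Z'/U=\lfloor Z/2^f\rfloor$.

\emph{The grid.} Take registers $A$ and $C$ and require
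\[
4A\BitOr3=Q(8A),\qquad C\BitAnd B=1,\qquad D(C)=C\BitAnd D(A).
\]
The left side of the first equation is odd, so the equation holds iff both sides are the saturation value, that is, iff $A=2^{f^2}-1$. The second says that bit $0$ is the only one set among the lowest $f$ bits of $C$. The third says $C[j+f]=C[j]$ for $0\le j<f^2-f$. Thus $A$ marks all cells, and $C$ marks the cells $(0,b)$.

\emph{The tiling.} Take a register $X_t$ for each $t\in\Theta$. Require that the bitwise OR of all $X_t$ is $A$, that $X_{t_0}\BitAnd1=1$, and that
\[
2X_t\BitAnd X_{t'}\BitAnd\BitNeg C=0\quad\text{for }(t,t')\notin H,\qquad
X_t\BitAnd D(X_{t'})=0\quad\text{for }(t,t')\notin V.
\]
A tiling $\theta$ gives a solution by setting $X_t[a+bf]=1$ iff $\theta(a,b)=t$. Conversely, given a solution, choose for each cell $(a,b)$ some $t$ with $X_t[a+bf]=1$, and choose $t_0$ at the origin. The last two families of equations exclude all forbidden horizontal and vertical neighbours, so this is a tiling.

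The network has constant depth and $\mathcal{O}(|\Theta|)$ neurons, $\varphi_2$ has $\mathcal{O}(|\Theta|^2)$ equations, and $\ell,f$ are written in binary. Hence the reduction takes polynomial time.
\end{proof}

Consequently, if parameters are rounded first, the fixed-point part of \citep[Thm.~9]{ALS26} holds without restriction only if $\PSPACE=\NEXPTIME$.

\section{Outlook}
\label{sec:outlook}

The \PSPACE bound for dynamically quantised FNN rests on two facts: quantised operations are defined by linear inequalities with short coefficients, and such inequalities have small carries. The argument uses nothing about ReLU beyond its definition by linear cases, so it extends to rational piecewise linear activations. Rounding the weights in advance adds one long shift, which leaves the complexity unchanged for floating-point arithmetic with constant exponent width and raises it to \NEXPTIME for unrestricted fixed-point arithmetic. We have not addressed floating-point arithmetic with unrestricted exponent width, which \citet{ALS26} leave open. Aligning two operands produces long shifts there as well, so the reduction of Theorem~\ref{thm:nexp} is a natural starting point for a lower bound.

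\end{document}
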